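# The Optimal Number of Tensor–Vector Products for Calculating Z-Eigenpairs of Gaussian Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast tensor–vector products can reduce the residual of a Z-eigenpair of a normalized Gaussian symmetric tensor of fixed order $m\ge3$ and dimension $n$. For $k\le cn^{1/5}$, the smallest expected residual that an adaptive randomized algorithm can reach with $k$ products has order $k^{-2}$. If a fixed eigenvalue strictly between the two spin glass thresholds is prescribed, the order is $k^{-3/2}$ for large $k\le cn^{1/4}$. For Gaussian matrices the latter rate cannot be better than $k^{-1}$. Both tensor rates are attained by a restarted Lanczos-type method with a quadratic correction. For a prescribed eigenvalue, a variant of the method has iterates that satisfy a dimension-free Cauchy estimate of optimal order $k^{-1/2}$.

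## 1. Introduction

Let $m\ge3$ and $p=m-1$. For a subspace $V\subset\mathbb R^n$, let $\mathrm{Sym}^p(V)$ be the space of symmetric tensors of order $p$ over $V$, with the Frobenius inner product. We write $x^p$ for $x^{\otimes p}$, and $\odot$ for the tensor product followed by averaging over permutations of the indices. Juxtaposition denotes contraction. Thus, for $\mathcal A\in\mathrm{Sym}^m(\mathbb R^n)$, $\mathcal Ax^p$ is a vector and $\mathcal Ax^m$ is a number. For a unit vector $x$,
$$
p\,\|x^{p-1}\odot w\|^2=\|w\|^2+(p-1)\langle x,w\rangle^2. \tag{1.1}
$$
The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$ from now on.

A unit vector $x$ and a real number $\lambda$ form a Z-eigenpair if $\mathcal Ax^p=\lambda x$ (Qi, 2005; Lim, 2005). We measure accuracy by
$$
\mathrm{Res}_\lambda(x)=\|\mathcal Ax^p-\lambda x\|,\qquad \mathrm{Res}(x)=\min_\lambda \mathrm{Res}_\lambda(x).
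$$
Throughout, $\mathcal A$ is the symmetrization of an array of independent $N(0,m/n)$ entries.

**Definition 1.** An *algorithm with $k$ products* chooses vectors $y_1,\dots,y_k$ one after another, receives the vectors $\mathcal Ay_j^p$, and returns a unit vector $x$. Each choice is a measurable function of the earlier answers and of an independent random seed. We denote by $r(n,k)$ and $r_\lambda(n,k)$ the infima of $\mathbb E\,\mathrm{Res}(x)$ and $\mathbb E\,\mathrm{Res}_\lambda(x)$ over all such algorithms.

**Remark 1.** By polarization, the restriction of $x\mapsto\mathcal Ax^p$ to a subspace of dimension at most three is determined by $m(m+1)/2$ products. Hence an iteration of a conjugate gradient method, including its line search, costs $O(1)$ products.

Many methods for tensor eigenpairs are available. Kolda and Mayo (2011, 2014) introduced shifted power methods, Jaffe et al. (2018) gave a Newton correction method, and Cui et al. (2014) computed all real eigenvalues by semidefinite relaxations. Computing the largest eigenvalue is NP-hard (Hillar and Lim, 2013).

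Xu, Li and Li (2023) proposed a feasible conjugate gradient (FCG) method and proved that its residuals have lower limit zero. Their experiments show a large gain on random tensors with uniform entries. For $m=3$ and $n=200$, FCG met the stopping criterion after 113 iterations on average, while the adaptive power method never met it within 500. This raises the question of how much acceleration is possible on a random tensor.

For matrices, such questions are treated in the theory of Krylov methods and their lower bounds (Kuczyński and Woźniakowski, 1992; Simchowitz et al., 2018; Y. Zhang, 2026). For general functions with Lipschitz derivatives up to order three, about $\varepsilon^{-5/3}$ gradients suffice to find an $\varepsilon$-stationary point (Carmon et al., 2017). Worst-case lower bounds appear in Carmon et al. (2021) and H. Zhang et al. (2026).

The function $\mathcal Ax^m$ is the pure spherical spin glass, whose threshold energy in our normalization is $2\sqrt p$ (Auffinger et al., 2013). This energy is approached by Hessian ascent (Subag, 2021), message passing (El Alaoui et al., 2021) and low temperature Langevin dynamics (Sellke, 2024). Huang and Sellke (2025a,b) proved obstructions, for stable algorithms, to passing it and to finding strongly stable local maxima. To our knowledge, the optimal rate for the residual has not been determined.

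In this paper, we prove that
$$
r(n,k)\asymp k^{-2}\qquad\text{for } 1\le k\le cn^{1/5}. \tag{1.2}
$$
For $\lambda=2\sqrt p\cos\theta$ with $0<\theta<\pi$, we prove that
$$
r_\lambda(n,k)\asymp k^{-3/2}\sin\theta\qquad\text{for } C\sin^{-2}\theta\le k\le c\,(n\sin^2\theta)^{1/4}. \tag{1.3}
$$
Thus $\Theta(\varepsilon^{-1/2})$ products are necessary and sufficient for expected residual $\varepsilon$ when $Cn^{-2/5}\le\varepsilon\le c$.

Two features differ from the matrix case. First, the rate (1.3) is faster than any rate possible at an interior point of the spectrum of a Gaussian matrix. Second, the iterates can stay within $O(k^{-1/2})$ of the $k$th one while the residual tends to zero, in the limit where $n\to\infty$ first. This also contrasts with the aging predicted for relaxation dynamics (Cugliandolo and Kurchan, 1993).

Our first step is a tensor version of the tridiagonalization of Gaussian matrices (Trotter, 1984). It uses the Gaussian conditioning familiar from message passing and from reductions to block Krylov methods (Chewi et al., 2023). The main new steps are the correction in Section 2 and the tail inequality in Lemma 2. The correction turns an undamped wave into a square summable one, in the spirit of the embedded eigenvalues of von Neumann and Wigner (1929).

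Section 2 presents the method and Section 3 proves its rates. Section 4 gives the matching lower bounds. Section 5 concludes.

## 2. A Restarted Lanczos-Type Method

### 2.1. The orthogonalization process

We build orthonormal vectors $e_1,\dots,e_d$, where $d\le n$ is fixed, and put $V_i=\mathrm{span}(e_1,\dots,e_i)$. Each step is of one of two kinds. All choices may depend on the seed and on earlier products.

* A *free step* chooses a unit vector $e_i\perp V_{i-1}$.
* A *product step* chooses a unit tensor $T_i\in\mathrm{Sym}^p(V_{i-1})$ orthogonal to the earlier $T_j$. It computes the component $g_i$ of $\mathcal AT_i$ orthogonal to $V_{i-1}$, and sets $e_i=g_i/\|g_i\|$.

Let $V$ and $\mathcal T$ be the spans of the $e_i$ and of the $T_i$ obtained so far. Define
$$
UT=\sum_{\text{product steps}}\langle T_i,T\rangle e_i,\qquad
M(x)=Ux^p+p\,(U^*x)x^{p-1}. \tag{2.1}
$$
The map $U$ is isometric on $\mathcal T$ and vanishes on $\mathcal T^\perp$.

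**Proposition 1.** *There is a random variable $\eta\ge0$ with $\mathbb E\eta\le C\sqrt{d/n}$ such that, after $d$ steps,*
$$
\|\mathcal Ax^p-M(x)\|\le\eta\qquad\text{for all unit }x\in V\text{ with }x^p\in\mathcal T.
$$

*Proof.* After step $i$, reveal also the restriction of $\mathcal A$ to $V_i$. What is then known is the projection of $\mathcal A$ onto
$$
\mathrm{Sym}^m(V_i)\oplus(\mathcal T_i\odot V_i^\perp),
$$
where $\mathcal T_i$ is the current $\mathcal T$. By induction, the complementary component is conditionally centered Gaussian with covariance $(m/n)I$.

In a product step, $T_i\odot V_{i-1}^\perp$ is orthogonal to everything revealed before. Since $\|T_i\odot w\|^2=\|w\|^2/m$ for $w\perp V_{i-1}$, the vector $g_i$ is conditionally $N(0,I/n)$ on $V_{i-1}^\perp$.

Consider the layer $\mathrm{Sym}^m(V_i)\ominus\mathrm{Sym}^m(V_{i-1})$. All earlier products lie in $V_{i-1}$. Hence the projection of $\mathcal A$ onto the part $\mathcal T_i\odot e_i$ of this layer is $m\|g_i\|\,T_i\odot e_i$ in a product step, and is zero in a free step. The rest of the layer has not been revealed when $e_i$ is determined. Therefore
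$$
\mathcal A|_V=m\sum\|g_i\|\,T_i\odot e_i+\mathcal G,
$$
where $\mathcal G$ collects these remaining parts.

Add to $\mathcal G$ conditionally independent centered Gaussian components, of covariance $(m/n)I$, in the spaces $\mathcal T_i\odot e_i$. In the basis $(e_i)$, the result is a Gaussian element of $\mathrm{Sym}^m(\mathbb R^d)$ with covariance $(m/n)I$. Its expected spectral norm is at most $C\sqrt{d/n}$, by the usual net argument. Jensen's inequality gives the same bound for $\mathbb E\|\mathcal G\|_{\rm sp}$.

If $x^p\in\mathcal T$, then $\mathcal Ax^p\in V$. So the assertion holds with
$$
\eta=\|\mathcal G\|_{\rm sp}+m\max_i\big|\|g_i\|-1\big|.
$$
Each $\|g_i\|^2$ has conditional mean within $d/n$ of one and conditional variance at most $2/n$. The expected maximum is therefore at most $d/n+\sqrt{2d/n}$. ∎

To *adjoin* a subspace of $\mathrm{Sym}^p(V)$ orthogonal to $\mathcal T$ means to perform product steps on an orthonormal basis of it. Then $U$ maps this subspace isometrically to a space orthogonal to the previous $V$. Adjoining changes neither $U$ on the previous $\mathcal T$ nor $U^*$ on the previous $V$.

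### 2.2. States and cycles

**Definition 2.** A *state* consists of $z,a,b,\rho\in V$ and $\lambda\in\mathbb R$ such that, for some subspace $H\subset V$,
$$
z\in H,\quad \|z\|=1,\quad a,b\perp H,\quad z^p\in\mathcal T\subset\mathrm{Sym}^p(H), \tag{2.2}
$$
and such that $T=U^*(z+b)$ satisfies
$$
Uz^p+pTz^{p-1}=\lambda z+\sqrt p\,a+\rho. \tag{2.3}
$$
The state is *exact* if $\rho=0$. Its *amplitude at the angle* $\theta\in(0,\pi)$ is the number $\alpha(\theta)\ge0$ given by
$$
\alpha(\theta)^2=\|a\|^2+\frac{\|b-a\cos\theta\|^2}{\sin^2\theta}.
$$

We have $\|a\|,\|b\|\le\alpha(\theta)$. By (2.1) and (2.3),
$$
\|M(z)-\lambda z\|\le\|\rho\|+C\alpha(\theta). \tag{2.4}
$$

For an exact state, the inner product of (2.3) with $b$ gives $\langle b,Uz^p\rangle=\sqrt p\langle a,b\rangle$. The inner product with $z$ then gives $\lambda=m\langle T,z^p\rangle-\sqrt p\langle a,b\rangle$. We put
$$
\Lambda=m\Big(\langle T,z^p\rangle-\frac{\sqrt p}2\langle a,b\rangle\Big)
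=\lambda-\frac{\sqrt p\,(p-1)}2\langle a,b\rangle. \tag{2.5}
$$
If $\Lambda=2\sqrt p\cos\theta$ with $0<\theta<\pi$, we call $\theta$ the *angle* of the exact state and $\alpha=\alpha(\theta)$ its *amplitude*.

We now describe a *cycle*, which leads from one state to the next. Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, such that
$$
I_0=\int_0^1\chi^2,\qquad I_1=\int_0^1(\chi')^2,\qquad 2I_0I_1\le0.7. \tag{2.6}
$$
Such a function is obtained by smoothing $1-s$, for which $2I_0I_1=2/3$.

Choose a length $\ell\ge1$ and an angle $\vartheta\in(0,\pi)$. Let $W_0=\mathrm{span}(a,b)$. For $j=0,\dots,\ell-1$, adjoin $z^{p-1}\odot W_j$ and set
$$
Sw=\sqrt p\,U(z^{p-1}\odot w),\qquad W_{j+1}=SW_j.
$$
By (1.1), (2.2) and induction, $S$ is isometric and $H,W_0,\dots,W_\ell$ are mutually orthogonal. Let $S^*$ be the backward shift on $W=W_0\oplus\dots\oplus W_\ell$, with $S^*W_0=0$. Define
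$$
u_0=a,\quad u_1=b,\quad u_{j+1}=2\cos\vartheta\,u_j-u_{j-1},\qquad \chi_j=\chi\Big(\frac{j-1}\ell\Big),
$$
$$
y=\sum_{j=1}^{\ell}\chi_jS^{j-1}u_j,\qquad t=\|y\|^2,\qquad h=a+(S+S^*-2\cos\vartheta)y. \tag{2.7}
$$
The component of $y$ in $W_0$ is $b$, so
$$
2\langle y,Sy\rangle=2t\cos\vartheta+\langle h,y\rangle-\langle a,b\rangle. \tag{2.8}
$$

Next choose $\beta\in\mathbb R$ and $f\in W$ with $f\perp y$. Put
$$
x=z+y,\qquad R=x^p-z^p-p\,z^{p-1}\odot y,\qquad Q=\beta R-z^{p-2}\odot y\odot f.
$$
Every term of $R$ and $Q$ has at least two factors orthogonal to $H$. Hence both tensors are orthogonal to the current $\mathcal T$. We adjoin their span and set
$$
\nu=(1+t)^{-1/2},\qquad z^+=\nu x,\qquad a^+=\frac{\nu^p}{\sqrt p}\,UR,\qquad b^+=\nu\,UQ. \tag{2.9}
$$
By Remark 1, a cycle costs $O(\ell)$ products.

**Proposition 2.** *Let $D=(1+t)^{p-1}-1$ and*
$$
\begin{aligned}
v={}&\rho+\sqrt p\,h-tf+p\beta D\,x+2\sqrt p\cos\vartheta\;y\\
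&+\big(\lambda+\sqrt p\,(p-1)\langle y,Sy\rangle-p(p-1)\beta t\big)z .
\end{aligned} \tag{2.10}
$$
*Every decomposition $\nu^pv=\lambda^+z^++\rho^+$ makes $(z^+,a^+,b^+,\lambda^+,\rho^+)$ a state.*

*Proof.* Condition (2.2) holds with $H^+=H\oplus W$. Since $y=b+SS^*y$, we have
$$
\widehat T:=U^*(x+UQ)=T+\sqrt p\,z^{p-1}\odot S^*y+Q. \tag{2.11}
$$
Moreover $Ux^p=Uz^p+\sqrt p\,Sy+UR$. Using $y\perp H$ and $f\perp y,z$, we compute
$$
\begin{aligned}
Tx^{p-1}&=Tz^{p-1},\\
p\,(z^{p-1}\odot S^*y)\,x^{p-1}&=S^*y+(p-1)\langle y,Sy\rangle z,\\
Rx^{p-1}&=Dx-(p-1)tz,\\
p\,(z^{p-2}\odot y\odot f)\,x^{p-1}&=tf.
\end{aligned}
$$
Together with (2.3) and (2.7), these give $Ux^p+p\widehat Tx^{p-1}=v+UR$. Multiplying by $\nu^p$ yields (2.3) for the new state. ∎

We use two kinds of cycles.

An *exact cycle* starts from an exact state, requires $t>0$, and takes
$$
f=\frac{\sqrt p}{t}\Big(h-\frac{\langle h,y\rangle}{t}y\Big),\qquad
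\sqrt p\,\beta=\frac{\langle y,Sy\rangle}{t}+\frac{\lambda/\sqrt p-2\cos\vartheta-\langle h,y\rangle/t}{(p-1)t}. \tag{2.12}
$$
This $f$ puts $v$ in the span of $y$ and $z$, and this $\beta$ makes the two coefficients equal. Thus $v$ is a multiple of $x$, and we take $\rho^+=0$.

A *closing cycle* starts from a state with $\lambda=2\sqrt p\cos\vartheta$. It takes $f=0$, $\beta=\cos\vartheta/\sqrt p$ and $\lambda^+=\lambda$.

### 2.3. The algorithm

We begin with a free step, put $z=e_1$, and adjoin the span of $z^p$. With $a=Uz^p/\sqrt p$, $b=0$ and $\lambda=0$, this is an exact state of angle $\pi/2$.

From any exact state with $b=0$, $\lambda=0$ and $a\ne0$ we can make the following *opening move*. Adjoin the span of $z^{p-1}\odot a$, and put $x=z-Sa$ and $t=\|a\|^2$. Then adjoin the span of $x^p-z^p$. Since $U^*x=T-\sqrt p\,z^{p-1}\odot a$, equation (2.3) gives $M(x)=U(x^p-z^p)$. Normalizing $x$, we obtain an exact state of the same form, with $H^+=H+\mathrm{span}(a,Sa)$ and
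$$
0<\|a^+\|^2=\frac{1-(1+t)^{-p}}p\le\frac t{1+t}. \tag{2.13}
$$

The method is summarized below. The constants $\gamma_0,c_1$, and the contracting and expanding exact cycles, are supplied by Lemma 1. The constant $\varepsilon_0\in(0,1]$ is fixed in the proof of Theorem 3.

> **Algorithm 1** (A restarted Lanczos-type method).
>
> 1. Given $\theta_*\in(0,\pi)$ and a power of two $K\ge\sin^{-2}\theta_*$. Let $\lambda_*=2\sqrt p\cos\theta_*$.
> 2. Make opening moves until $\alpha\le\gamma_0$.
> 3. While $\theta\ne\theta_*$, perform an exact cycle that moves $\theta$ toward $\theta_*$ by $\min\{c_1\alpha^2,|\theta-\theta_*|\}$. Use a contracting cycle if $\alpha>\gamma_0\sin\theta$, and an expanding cycle otherwise.
> 4. While $\alpha>\varepsilon_0/K$, perform a contracting cycle that keeps the angle equal to $\theta_*$.
> 5. Replace $(\lambda,\rho)$ by $(\lambda_*,(\lambda-\lambda_*)z)$. Perform closing cycles with $\vartheta=\theta_*$ and lengths $K,K/2,\dots,1$. Return $z$.

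**Remark 2.** The coordinates of all vectors in the basis $(e_i)$ depend only on $m$, $\theta_*$ and $K$. The tensor $\mathcal A$ enters only through the basis. Consequently the error $\eta$ of Proposition 1 is incurred once and does not accumulate.

**Remark 3.** The recurrence for $u_j$ is the three-term Lanczos recurrence for the Hessian at $z$. Cutting it off by $\chi$ leaves the defect $h$. The term $z^{p-2}\odot y\odot f$ cancels the part of this defect orthogonal to $y$, at the price of starting a new wave. Condition (2.6) will allow the new wave to be weaker than the old one. The correction needs $p\ge2$, so it has no matrix analogue.

## 3. Convergence Analysis

The following lemma shows that an exact cycle controls the amplitude and the angle at the same time.

**Lemma 1.** *There are $\gamma_0,c_1>0$ with the following property. Let an exact state have angle $\theta$ and amplitude $0<\alpha\le2\gamma_0\sin\theta$, and let $|\theta'-\theta|\le c_1\alpha^2$. Then there are two exact cycles, each with $\ell\le C/\alpha$ and $t\le C\alpha$, that lead to states of angle $\theta'$. Their amplitudes satisfy, respectively,*
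$$
0.8\le(\alpha^+/\alpha)^2\le0.9\quad\text{(contracting)},\qquad
1.1\le(\alpha^+/\alpha)^2\le1.3\quad\text{(expanding)}.
$$

*Proof.* Put $\gamma=\alpha/\sin\theta$, so that $\alpha\le\gamma\le2\gamma_0$. Consider
$$
\Phi(\kappa)=\frac{(p-1)I_0^2\kappa^2}{8}+\frac{4I_1}{(p-1)I_0\kappa^2},\qquad \kappa>0.
$$
This function is unbounded, and its minimum is $\sqrt{2I_0I_1}<0.85$. Fix $\kappa$ with $\Phi(\kappa)=0.85$ for the contracting cycle, and with $\Phi(\kappa)=1.2$ for the expanding cycle. Take
$$
\ell=\lceil\kappa/\alpha\rceil,\qquad \vartheta=\theta+\sigma\alpha,\qquad |\sigma|\le0.1 .
$$

*Step 1: the sizes of $y$ and $h$.* Let $b'=(b-a\cos\vartheta)/\sin\vartheta$. We have $\sin\vartheta=(1+O(\gamma))\sin\theta$ and $\|a\|^2+\|b'\|^2=(1+O(\gamma))\alpha^2$. Write
$$
u_j=a\cos j\vartheta+b'\sin j\vartheta,\qquad u_j'=-a\sin j\vartheta+b'\cos j\vartheta .
$$
Then $u_{j\pm1}=u_j\cos\vartheta\pm u_j'\sin\vartheta$. Hence $h=\sum_{j=1}^{\ell+1}S^{j-1}h_j$, where
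$$
h_j=(\chi_{j+1}-\chi_{j-1})\sin\vartheta\;u_j'+(\chi_{j+1}-2\chi_j+\chi_{j-1})\cos\vartheta\;u_j. \tag{3.1}
$$
In particular,
$$
h_j=\frac{2\sin\vartheta}{\ell}\,\chi'\Big(\frac{j-1}\ell\Big)u_j'+O(\alpha\ell^{-2}).
$$

Both $\|u_j\|^2$ and $\|u_j'\|^2$ equal $\frac12(\|a\|^2+\|b'\|^2)$ plus a combination of $\cos2j\vartheta$ and $\sin2j\vartheta$ with coefficients $O(\alpha^2)$. The product $\langle u_j,u_j'\rangle$ is such a combination with no constant term. For a fixed smooth function $g$, summation by parts gives
$$
\sum_{j=1}^{\ell+1}g\Big(\frac{j-1}\ell\Big)e^{2\mathrm ij\vartheta}=O(1/\sin\vartheta)=O(\gamma\ell).
$$
Applying this to $\chi^2$, $(\chi')^2$ and $\chi\chi'$, we obtain
$$
t=\frac{I_0\kappa\alpha}{2}(1+O(\gamma)),\qquad
\|h\|^2=\frac{2I_1\alpha^3\sin^2\theta}{\kappa}(1+O(\gamma)),\qquad
\langle h,y\rangle=O(\alpha^3). \tag{3.2}
$$
Thus $t\asymp\alpha$ if $\gamma_0$ is small.

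By (2.5), $\lambda/\sqrt p=2\cos\theta+O(\alpha^2)$. Also $\cos\vartheta=\cos\theta-\sigma\alpha\sin\theta+O(\alpha^2)$. So (2.8) and (2.12) give
$$
\sqrt p\,\beta=\cos\theta+\frac{2\sigma\alpha\sin\theta}{(p-1)t}+O(\alpha). \tag{3.3}
$$

*Step 2: the new angle.* We have
$$
\|R\|^2=(1+t)^p-1-pt=\tfrac12p(p-1)t^2+O(\alpha^3),\qquad
\langle Q,x^p\rangle=\langle Q,R\rangle=\beta\|R\|^2 .
$$
Insert (2.9) and (2.11) into the first expression in (2.5), and use (2.8). This gives the identity
$$
(1+t)^{m/2}\Lambda^+=\Lambda+m\sqrt p\,\Big(t\cos\vartheta+\tfrac12\langle h,y\rangle\Big)+\tfrac m2\beta\|R\|^2 .
$$
By (3.2) and (3.3), its right-hand side equals
$$
\Lambda\Big(1+\frac m2t+\frac{m(p-1)}8t^2\Big)-\frac{m\sqrt p}2\,\sigma\alpha t\sin\theta+O(\alpha^3).
$$
Since $p-1=m-2$, the factor multiplying $\Lambda$ is $(1+t)^{m/2}+O(\alpha^3)$. Consequently
$$
\frac{\Lambda^+}{2\sqrt p}=\cos\theta-\frac m4\sigma\alpha t\sin\theta+O(\alpha^3).
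$$
Here $\alpha^3=\gamma\alpha^2\sin\theta$. For small $\gamma_0$ the new angle is therefore defined, and
$$
\theta^+=\theta+\frac m4\sigma\alpha t+O(\gamma\alpha^2). \tag{3.4}
$$
It depends continuously on $\sigma$. For a suitable $c_1>0$, it is at most $\theta-c_1\alpha^2$ at $\sigma=-0.1$ and at least $\theta+c_1\alpha^2$ at $\sigma=0.1$. We choose $\sigma$ so that $\theta^+=\theta'$.

*Step 3: the new amplitude.* By (2.9),
$$
\|a^+\|^2=\tfrac12(p-1)t^2(1+O(\alpha)).
$$
By (2.9), (3.3) and (3.4),
$$
b^+-a^+\cos\theta^+=\Big(\frac{2\sigma\alpha\sin\theta}{(p-1)t}+O(\alpha)\Big)a^+-\nu\,U(z^{p-2}\odot y\odot f).
$$
The two terms on the right are orthogonal. By (2.12) and (3.2),
$$
\|z^{p-2}\odot y\odot f\|^2=\frac{t\|f\|^2}{p(p-1)}=\frac{\|h\|^2}{(p-1)t}(1+O(\gamma)).
$$
Since $\sin\theta^+=(1+O(\gamma))\sin\theta$, substitution of (3.2) yields
$$
\Big(\frac{\alpha^+}\alpha\Big)^2=\Phi(\kappa)+\frac{2\sigma^2}{p-1}+O(\gamma).
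$$
The middle term lies in $[0,0.02]$. Taking $\gamma_0$ small completes the proof. ∎

We can now establish the rate of Algorithm 1.

**Theorem 3.** *Let $m\ge3$, $\lambda_*=2\sqrt p\cos\theta_*$ and $C\sin^{-2}\theta_*\le k<n$. For a suitable $K\asymp k$, Algorithm 1 uses at most $k$ products and returns a unit vector $x$ with*
$$
\mathrm{Res}_{\lambda_*}(x)\le Ck^{-3/2}\sin\theta_*+\eta,\qquad \mathbb E\eta\le C\sqrt{k/n}.
$$

*Proof.* By (2.13), each opening move increases $\alpha^{-2}$ by at least one. So line 2 costs $O(1)$ products. It ends with an amplitude $\gamma_1\in(0,\gamma_0]$ that depends only on $m$.

In line 3, a cycle changes $\sin\theta$ by a factor $1+O(\gamma_0^2)$. Decrease $\gamma_0$ if necessary. Then the ratio $\alpha/\sin\theta$ falls in a contracting cycle and rises in an expanding one, in each case by a factor of at most two. It therefore stays in $[\min\{\gamma_1,\gamma_0/2\},\,2\gamma_0]$, and Lemma 1 always applies.

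While $\sin\theta\in[s,2s]$, the angle travels a distance $O(s)$. Each cycle costs $O(1/s)$ products and, except for the last one, moves the angle by at least $cs^2$. This range thus costs $O(s^{-2})$ products. Summing over dyadic $s$ shows that line 3 costs $O(\sin^{-2}\theta_*)$ products.

In line 4 the amplitude decreases geometrically, so the cost is $O(K/\varepsilon_0)$. Line 5 costs $O(K)$.

It remains to analyze line 5, where we measure amplitudes at the angle $\theta_*$. At its start, $\alpha\le\varepsilon_0/K\le\sin\theta_*$, and $\|\rho\|\le CK^{-2}$ by (2.5).

Consider a closing cycle with $\alpha\ell\le\varepsilon_0$ and $\alpha\le\sin\theta_*$. From (2.7) and the identity (3.1),
$$
t\le\alpha^2\ell\le\varepsilon_0\alpha,\qquad \|h\|\le C\alpha\big(\ell^{-1/2}\sin\theta_*+\ell^{-3/2}\big).
$$
By (2.9), $\|a^+\|\le Ct$ and $b^+-a^+\cos\theta_*=(\nu^{1-p}-1)\cos\theta_*\,a^+$. Since $t\le\sin\theta_*$, we get $\alpha^+\le Ct\le C\varepsilon_0\alpha$, with $C$ independent of $\varepsilon_0$. Fix $\varepsilon_0$ so that $\alpha^+\le\alpha/4$.

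Proposition 2 gives
$$
\nu^{-p}\rho^+=\rho+\sqrt p\,h+\lambda_*\Big(1+\frac D2-\sqrt{1+D}\Big)x+\sqrt p\,(p-1)\big(\langle y,Sy\rangle-t\cos\theta_*\big)z .
$$
The coefficient of $x$ is $O(t^2)$. By (2.8), it follows that
$$
\|\rho^+\|\le\|\rho\|+C(\|h\|+\alpha^2).
$$

By induction, the closing cycle of length $2^{-j}K$ starts with $\alpha\le4^{-j}\varepsilon_0/K$. Summing over $j$, we find that the final state has
$$
\|\rho\|\le C\big(K^{-3/2}\sin\theta_*+K^{-2}\big),\qquad \alpha\le K^{-3}.
$$
Since $K^{-1/2}\le\sin\theta_*$, inequality (2.4) gives $\|M(z)-\lambda_*z\|\le CK^{-3/2}\sin\theta_*$.

The numbers of products and of steps are both at most $C'K$. Choose $K$ as the largest power of two with $C'K\le k$, and apply Proposition 1. ∎

Suppose now that line 4 is continued indefinitely, so that no accuracy is fixed in advance. Let $x_k$ be the vector $z$ of the last state completed within $k$ products.

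**Theorem 4.** *For $m\ge3$ and $C\sin^{-2}\theta_*\le k\le l<n$,*
$$
\|x_k-x_l\|\le Ck^{-1/2},\qquad \mathbb E\,\mathrm{Res}_{\lambda_*}(x_l)\le C/l+C\sqrt{l/n}.
$$

*Proof.* A cycle of line 4 that starts at amplitude $\alpha$ is complete after at most $C\sin^{-2}\theta_*+C/\alpha$ products in total. Hence the state of $x_k$ has amplitude at most $C/k$. The residual bound follows from (2.4), (2.5) and Proposition 1.

Each increment $y$ is orthogonal to all earlier vectors $z$. Therefore $\langle x_k,x_l\rangle=\prod(1+t)^{-1/2}$, where the product runs over the cycles between the two states. It follows that $\|x_k-x_l\|^2\le\sum t$. This sum is at most $C/k$, because $t\le C\alpha$ and the amplitudes decrease geometrically. ∎

## 4. Lower Bounds

The lower bounds depend only on the number of rounds of adaptivity, so they also cover block methods and parallel restarts. Consider an algorithm that makes at most $N$ products in $k\ge1$ rounds, where $2N+4\le n$. The queries of one round are chosen together. We regard its output $x$ as a query of round $k+1$.

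We simulate the algorithm by the process of Section 2.1. In round $j+1$, first make free steps until $V$ contains the queries of that round, and call the resulting space $H_j$. Then make product steps until $\mathcal T$ contains their $p$th powers. These products determine the answers.

At the end, add free steps up to $d=2N+4$, and put $H_{k+1}=V$ and $H_{-1}=\{0\}$. By construction,
$$
x\in H_k,\qquad x^p\in\mathcal T,\qquad U^*H_{j+1}\subset\mathrm{Sym}^p(H_j)\quad(-1\le j\le k). \tag{4.1}
$$
Let $P_j$ be the orthogonal projection onto $H_j$, and let $P_j^\perp=I-P_j$.

The next lemma says that an accurate eigenvector must have substantial mass outside each early space $H_j$.

**Lemma 2.** *Let $0<\theta<\pi$ and $\rho=M(x)-2\sqrt p\cos\theta\;x$. Then*
$$
\|\rho\|\ge\frac{\sin\theta}{2(k+2)^{3/2}}, \tag{4.2}
$$
*and, for $0\le j\le k$,*
$$
(1+\sqrt p)\,\|P_j^\perp x\|\ge\frac{\sin\theta}{2\sqrt{(p-1)(j+1)}}-(j+2)\|\rho\|. \tag{4.3}
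$$

*Proof.* Define $L:V\to V$ by $Lv=\sqrt p\,U(x^{p-1}\odot v)$. Its adjoint is $L^*v=\sqrt p\,(U^*v)x^{p-1}$. By (4.1), $L^*H_{j+1}\subset H_j$. By (1.1), $\|LP_j^\perp\|^2\le1+(p-1)\|P_j^\perp x\|^2$. Hence, for every real or complex vector $v$ over $V$,
$$
\|P_j^\perp L^*v\|\le\sqrt{1+(p-1)\|P_j^\perp x\|^2}\;\|P_{j+1}^\perp v\|. \tag{4.4}
$$

Let $w=Ux^p/\sqrt p$. Since $x^p\in\mathcal T$, we have $L^*w=x$. The definition of $\rho$ reads
$$
L^*x=2\cos\theta\,x-w+\rho/\sqrt p.
$$
Thus $\varphi=x-e^{-\mathrm i\theta}w$ satisfies
$$
L^*\varphi=L^*x-e^{-\mathrm i\theta}x=e^{\mathrm i\theta}\varphi+\rho/\sqrt p,\qquad
\mathrm{Im}(e^{\mathrm i\theta}\varphi)=x\sin\theta . \tag{4.5}
$$

Put $s_j=\|P_j^\perp\varphi\|/\sin\theta$ and $\delta=\|\rho\|/(\sqrt p\sin\theta)$. The last identity in (4.5) gives $\|P_j^\perp x\|\le s_j$. In particular, $s_{-1}\ge1$. From (4.4) and (4.5),
$$
s_{j+1}\ge\frac{s_j}{\sqrt{1+(p-1)s_j^2}}-\delta\qquad(-1\le j\le k). \tag{4.6}
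$$

The function $s\mapsto s/\sqrt{1+(p-1)s^2}$ is increasing on $[0,\infty)$ and lies between $s-(p-1)s^3/2$ and $s$. So, for any $\tau\in(0,1]$, the quantity $\min\{s_j,\tau\}$ starts at $\tau$ and loses at most $(p-1)\tau^3/2+\delta$ per step. Given $0\le j\le k+1$, take $\tau^{-2}=(p-1)(j+1)$. We obtain
$$
s_j\ge\frac1{2\sqrt{(p-1)(j+1)}}-(j+1)\delta . \tag{4.7}
$$

Since $s_{k+1}=0$, the case $j=k+1$ gives (4.2). For $j\le k$, (4.5) and (4.4) with $v=x$ give
$$
s_j\sin\theta\le(1+\sqrt p)\|P_j^\perp x\|+\|\rho\|/\sqrt p .
$$
Combining this with (4.7) proves (4.3). ∎

The bound (4.2) degenerates at the threshold. The following quantitative form of the threshold barrier keeps the algorithm away from that point.

**Lemma 3.** *We have $|\langle M(x),x\rangle|\le2\sqrt p-c/k$.*

*Proof.* Let
$$
q_j=\|P_jx\|^2,\qquad d_j=\|(P_{j+1}-P_j)Ux^p\|,\qquad \omega(q)=\sqrt p\,q^{(p-1)/2}.
$$
By (4.1), $P_0Ux^p=0$ and $P_{j+1}Ux^p=P_{j+1}U(P_jx)^p$. Hence $\sum_{i=0}^jd_i^2\le q_j^p$. In particular, $d_j=0$ whenever $q_j=0$, and we omit such indices. Then
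$$
|\langle x,Ux^p\rangle|\le\sum_{j=0}^{k-1}d_j\sqrt{q_{j+1}-q_j}
\le\frac12\sum_j\omega(q_j)(q_{j+1}-q_j)+\frac12\sum_j\frac{d_j^2}{\omega(q_j)} .
$$

Since $\omega$ is increasing and $\omega(q)^2=(q^p)'$, summation by parts gives
$$
\sum_j\frac{d_j^2}{\omega(q_j)}\le\sum_j\frac{q_j^p-q_{j-1}^p}{\omega(q_j)}\le\int_0^1\omega .
$$

The other sum is a lower Riemann sum for $\int_0^1\omega$ with at most $k+1$ intervals. These intervals cut $[\frac12,1]$ into pieces whose squared lengths add up to at least $1/(4k+4)$. As $\omega'\ge c$ on $[\frac12,1]$, this sum is at most $\int_0^1\omega-c/k$.

Finally, $\int_0^1\omega=2\sqrt p/m$ and $\langle M(x),x\rangle=m\langle x,Ux^p\rangle$. ∎

**Theorem 5.** *Let $m\ge3$, and let an algorithm return $x$ after at most $N$ products in $k\ge1$ rounds, where $2N+4\le n$. Let $x'$ be a vector that it computes after $j$ rounds, where $1\le j\le k$. There is $\eta\ge0$ with $\mathbb E\eta\le C\sqrt{(N+1)/n}$ such that*
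$$
\mathrm{Res}(x)\ge ck^{-2}-\eta,\qquad |\mathcal Ax^m|\le2\sqrt p-c/k+\eta .
$$
*Moreover, for every $\lambda=2\sqrt p\cos\theta$ with $0<\theta<\pi$,*
$$
\mathrm{Res}_\lambda(x)\ge ck^{-3/2}\sin\theta-\eta,\qquad
\|x-x'\|\ge cj^{-1/2}\sin\theta-Cj\big(\mathrm{Res}_\lambda(x)+\eta\big).
$$

*Proof.* Treat $x'$ as an additional query of round $j+1$, so that $x'\in H_j$ and $\|x-x'\|\ge\|P_j^\perp x\|$. Take $\eta$ from Proposition 1. The last three inequalities then follow from Lemmas 2 and 3.

For the first, note that $\|M(x)-\mu x\|$ is smallest at $\mu=\langle M(x),x\rangle$. By Lemma 3, this value has the form $2\sqrt p\cos\theta$ with $\sin^2\theta\ge c/k$. Now apply (4.2) and Proposition 1. ∎

The main result follows by combining the two bounds.

**Theorem 6.** *For every $m\ge3$, the estimates (1.2) and (1.3) hold in the stated ranges.*

*Proof.* The lower bounds come from Theorem 5 with $N=k$. In the stated ranges, with $c$ small, the error $C\sqrt{k/n}$ is at most half of the main term.

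The upper bound in (1.3) is Theorem 3. For (1.2) and large $k$, apply Theorem 3 with $\theta_*\le\pi/2$ and $\sin^2\theta_*=C/k$. For bounded $k$, any fixed unit vector has expected residual $O(1)$. ∎

**Remark 4.** The last inequality of Theorem 5 shows that the exponent $1/2$ in Theorem 4 is optimal for fixed $\theta_*$. Indeed, fix $j$, and let first $n\to\infty$ and then $k\to\infty$. If the expected residual tends to zero, the expected distance from the $j$th iterate has lower limit at least $cj^{-1/2}\sin\theta_*$.

**Remark 5.** Proposition 1 and (4.6) remain valid for matrices, where $p=1$. In that case (4.6) reads $s_{j+1}\ge s_j-\delta$, and the proof of Lemma 2 gives
$$
\|\rho\|\ge\frac{\sin\theta}{k+2},\qquad 2\|P_j^\perp x\|\ge\sin\theta-(j+2)\|\rho\| .
$$
So neither the rate (1.3) nor Theorem 4 extends to $m=2$.

Ascent methods such as FCG aim at local maxima. The output that attains (1.2) is also close to being locally maximal, in the following sense.

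**Corollary 7.** *Fix $m\ge3$ and a sufficiently large $k$, and let $x$ be the output used for (1.2) in the proof of Theorem 6. With probability tending to one as $n\to\infty$, we have $\mathrm{Res}(x)\le Ck^{-2}$, $\mathcal Ax^m\ge2\sqrt p-C/k$, and*
$$
\zeta(w):=p\,\mathcal Ax^{m-2}w^2-\mathcal Ax^m\le Ck^{-1/2}\qquad\text{for all unit } w\perp x .
$$

*Proof.* The first two assertions follow from Theorem 3, because $\lambda_*\ge2\sqrt p-C/k$ and $\eta\to0$ in probability.

With probability tending to one, $\|\mathcal A\|_{\rm sp}\le C$. A shifted power iteration on $x^\perp$ from a random start then finds, with probability tending to one, a unit vector $w$ with $\zeta(w)\ge\max\zeta-1/k$. It uses $O(k\log n)$ products (Kuczyński and Woźniakowski, 1992).

The average of $\mathcal Av^m$ over the two vectors $v=(x\pm\epsilon w)/\sqrt{1+\epsilon^2}$ is
$$
\mathcal Ax^m+\tfrac m2\zeta(w)\epsilon^2+O(\epsilon^4).
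$$
Both vectors are computed from $o(n)$ products. By Theorem 5, the average is at most $2\sqrt p+o(1)$ in probability. Taking $\epsilon=k^{-1/4}$ proves the last assertion. ∎

## 5. Conclusion

For Gaussian symmetric tensors of fixed order $m\ge3$, we determined the best residual attainable with $k$ tensor–vector products in the ranges (1.2) and (1.3). It has order $k^{-2}$ when the eigenvalue is free. It has order $k^{-3/2}\sin\theta$ when the eigenvalue $2\sqrt{m-1}\cos\theta$ is prescribed. The lower bounds apply to FCG, and Algorithm 1 attains them.

We have not optimized the constants, and we do not claim that FCG itself attains these rates. Our proofs also leave open residuals below order $n^{-2/5}$, non-Gaussian entries, and H-eigenpairs or other $\mathcal B$-eigenpairs.

## References

Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66.

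Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *Proc. ICML*.

Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2021). Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *Proc. FOCS*.

Cugliandolo, L. F. and Kurchan, J. (1993). Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.* 71.

Cui, C.-F., Dai, Y.-H. and Nie, J. (2014). All real eigenvalues of symmetric tensors. *SIAM J. Matrix Anal. Appl.* 35.

El Alaoui, A., Montanari, A. and Sellke, M. (2021). Optimization of mean-field spin glasses. *Ann. Probab.* 49.

Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM* 60.

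Huang, B. and Sellke, M. (2025a). Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.* 78.

Huang, B. and Sellke, M. (2025b). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

Jaffe, A., Weiss, R. and Nadler, B. (2018). Newton correction methods for computing real eigenpairs of symmetric tensors. *SIAM J. Matrix Anal. Appl.* 39.

Kolda, T. G. and Mayo, J. R. (2011). Shifted power method for computing tensor eigenpairs. *SIAM J. Matrix Anal. Appl.* 32.

Kolda, T. G. and Mayo, J. R. (2014). An adaptive shifted power method for computing generalized tensor eigenpairs. *SIAM J. Matrix Anal. Appl.* 35.

Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13.

Lim, L.-H. (2005). Singular values and eigenvalues of tensors: a variational approach. *Proc. IEEE CAMSAP*.

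Qi, L. (2005). Eigenvalues of a real supersymmetric tensor. *J. Symbolic Comput.* 40.

Sellke, M. (2024). The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.* 77.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. STOC*.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74.

Trotter, H. F. (1984). Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Adv. Math.* 54.

von Neumann, J. and Wigner, E. (1929). Über merkwürdige diskrete Eigenwerte. *Phys. Z.* 30.

Xu, J., Li, C. and Li, D.-H. (2023). A feasible conjugate gradient method for calculating $\mathcal B$-eigenpairs of symmetric tensors. arXiv:2311.07895.

Zhang, H., Wu, W., Zhang, F., Zhang, C., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074.

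Zhang, Y. (2026). Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials. arXiv:2609.28781.
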